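# Convexity and Uniqueness in SSLM: A Short Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The small sphere and large margin (SSLM) model for anomaly detection is nonconvex. Liu, Wang, Chu and Wu proved that it reduces to a convex quadratic or linear program. They also proved that in the quadratic cases the optimal center exists and is unique, and that any dual solution determines all optimal radii and margins. We give a simpler proof of these results under the same hypotheses. The reduction follows from one rearrangement of the objective. Existence, strong duality and uniqueness follow together from a completed square and a transfer of weight between two examples. No representer, Frank–Wolfe, duality or multiplier theorem is used.

**Keywords:** small sphere and large margin, support vector data description, anomaly detection, strong duality, uniqueness

## 1. Introduction and Background

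An anomaly detector learns a region that holds the normal data and flags observations outside it. In sphere-based methods this region is a ball in a feature space. Labeled anomalies can be used to tighten the ball, but keeping a point *outside* a ball is a nonconvex condition on its center. It is then no longer evident that a best ball exists, that it is unique, or that it can be computed.

Liu et al. (2026) settled these questions for SSLM. This paper gives a simpler proof of their result.

### 1.1 Related work

Let $\Phi$ map the data into a real Hilbert space $H$. The examples $x_1,\dots,x_\ell$ consist of $m\ge1$ positive ones ($y_i=1$) and $n=\ell-m$ negative ones ($y_i=-1$). Subscripts $+$ and $-$ on sums and minima refer to these two classes. We write
$$k_{ii}=\|\Phi(x_i)\|^2,\qquad d_i(a)=\|\Phi(x_i)-a\|^2,\qquad (z)_+=\max\{z,0\}.$$
The SSLM of Wu and Ye (2009) is
$$
\begin{array}{cl}
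\underset{a,R,\rho,\ \xi\ge0}{\text{minimize}} & R^2-\bar\nu\rho^2+C\sum_+\xi_i+D\sum_-\xi_i\\
\text{subject to} & d_i(a)\le R^2+\xi_i\quad (y_i=1),\\
& d_i(a)\ge R^2+\rho^2-\xi_i\quad (y_i=-1).
\end{array}\tag{1.1}
$$
Fixing $\rho=0$ gives the support vector data description (SVDD) of Tax and Duin (2004).

For SVDD without negative examples, Wang et al. (2011) and Chang et al. (2013) gave convex formulations, proved that the center is unique, and studied the optimal radii. Görnitz et al. (2013) convexified a related model with negative examples when the feature vectors have unit norm.

Liu et al. (2026) treated (1.1) for arbitrary kernels. Their main result has two parts: the reduction to a convex program, and the existence and description of its solutions. Theirs is the only proof known to us in this generality.

### 1.2 Motivation

*Separate parameter ranges.* The original proof divides the hyperparameters into a regular range and a degenerate range. Each has its own reduction, dual problem, duality theorem and analysis of the solution set.

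*General theorems.* The kernel form rests on a representer theorem, and existence on the theorem of Frank and Wolfe (1956). Strong duality is quoted from Bertsekas (1999), and the solution set is derived from the Karush–Kuhn–Tucker (KKT) theorem.

We remove both the duplication and the general theorems. The only analytic fact we need is that a continuous function attains its maximum on a nonempty compact subset of $\mathbb R^\ell$.

### 1.3 Contribution

- *Convex reformulation.* Reversing the hinge of the positive examples gives one formula from which every case of the reduction can be read.
- *One dual problem.* Capping the volume parameter lets a single argument cover the regular and degenerate ranges.
- *Existence and uniqueness together.* We write the duality gap as a sum of nonnegative terms and exhibit a point where all of them vanish. The solution set is then their common zero set.

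The table shows where each statement of Liu et al. is proved, using the numbering of their arXiv version.

| Liu et al. (2026) | Here |
|---|---|
| Convex reduction (Theorems 2 and 4) | Theorem 1 |
| Existence, strong duality, optimality conditions (Theorems 7 and 8) | Theorem 3, Remark 4 |
| Kernel form and unique center (Theorems 3 and 9) | Corollary 6 |
| Radius and margin (Theorem 12, Propositions 10 and 13) | Corollary 7 |

These statements, the coordinates in (2.2)–(2.3), and the idea of moving the inner radius to zero with the outer radius fixed are due to Liu et al. Our tools are classical as well. Formula (4.1) is the parallel axis identity, which underlies the duality between enclosing balls and maximal variance (Yildirim, 2008; Lim and McCann, 2020). Splitting a duality gap into complementarity terms is standard. The two-coordinate transfer and the comparison of thresholds come from sequential minimal optimization (Platt, 1998; Keerthi et al., 2001). Our contribution is to combine them into a direct proof.

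### 1.4 Outline

Section 2 proves the convex reduction, and Section 3 relates it to (1.1). Section 4 proves existence and uniqueness. Section 5 concludes.

## 2. The Convex Reduction of SSLM

Fix $\nu>0$, $\mu\ge0$ and $b>0$, and put $N=\ell\nu$ and $M=\ell\mu$. The objective of Liu et al., multiplied by $2\ell$, is
$$G(a,r,t)=Nr-Mt+\sum\nolimits_+(d_i(a)-r)_++b\sum\nolimits_-(r+t-d_i(a))_+ .$$
Here $r$ is the squared radius and $t$ is the margin. We keep their standing assumption
$$\boxed{M\le\min\{m,\,bn\}.}\tag{2.1}$$
We minimize $G$ over $a\in H$ and three domains for $(r,t)$:
$$
(\mathcal F):\ r\ge0,\ t\ge0;\qquad
(\mathcal P):\ r\in\mathbb R,\ t\ge0;\qquad
(\mathcal Q):\ r=0,\ t\in\mathbb R .
$$

Problem $(\mathcal F)$ is SSLM. The other two are convex in suitable coordinates. Indeed, $d_i(a)=\|a\|^2+e_i$, where $e_i=k_{ii}-2\langle\Phi(x_i),a\rangle$ is affine in $a$. With $s=\|a\|^2-r$ and $z=\|a\|^2-t$,
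$$G(a,r,t)=N(\|a\|^2-s)-Mt+\sum\nolimits_+(e_i+s)_++b\sum\nolimits_-(t-s-e_i)_+,\tag{2.2}$$
$$G(a,0,t)=(m-M)\|a\|^2+Mz+\sum\nolimits_+e_i+b\sum\nolimits_-(-z-e_i)_+.\tag{2.3}$$
Replace each hinge by a slack variable $2\xi_i$, drop the constant $\sum_+k_{ii}$ from (2.3), and halve the objectives. This gives exactly the programs of Liu et al. Problem $(\mathcal P)$ is a convex quadratic program. Problem $(\mathcal Q)$ is a convex quadratic program if $M<m$ and a linear program if $M=m$.

**Theorem 1.**

(i) *If $N+M<m$, then $(\mathcal F)$ and $(\mathcal P)$ have the same infimum and the same solutions. In particular, every solution of $(\mathcal P)$ has $r\ge0$.*

(ii) *If $N+M\ge m$, then $(\mathcal F)$ and $(\mathcal Q)$ have the same infimum, and $(a,0,r+t)$ solves $(\mathcal Q)$ whenever $(a,r,t)$ solves $(\mathcal F)$. If also $M>0$, every solution of $(\mathcal Q)$ has $t\ge0$ and solves $(\mathcal F)$.*

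(iii) *If $N\ge m$ and $M=0$, let $\hat a=\frac1m\sum_+\Phi(x_i)$. The solutions of $(\mathcal F)$ are exactly the points $(\hat a,r,t)$ with*
$$r,t\ge0,\qquad (N-m)r=0,\qquad r\le\min\nolimits_+d_i(\hat a),\qquad r+t\le\min\nolimits_-d_i(\hat a).$$

**Proof.** Put $q=r+t$ and $\kappa=m-N-M$, and write $d_i=d_i(a)$. Since $(d_i-r)_+=d_i-r+(r-d_i)_+$,
$$G=\sum\nolimits_+d_i+\underbrace{\sum\nolimits_+(r-d_i)_+-\kappa r}_{A(r)}+\underbrace{b\sum\nolimits_-(q-d_i)_+-Mq}_{B(q)}.\tag{2.4}$$
As $d_i\ge0$, we have $A(r)=\kappa|r|$ for $r\le0$ and $B(q)=M|q|$ for $q\le0$.

(i) Here $\kappa>0$. Replacing $r$ and $q$ by their positive parts preserves $r\le q$, does not increase $B$, and strictly decreases $A$ if $r<0$. So every point of $(\mathcal P)$ outside the smaller domain of $(\mathcal F)$ is strictly worse than some point inside it.

(ii) Here $\kappa\le0$, so $A(r)\ge0=A(0)$ for $r\ge0$. Thus $(r,q)\mapsto(0,q)$ maps $(\mathcal F)$ into $(\mathcal Q)$ without increasing $G$. Likewise $(0,q)\mapsto(0,(q)_+)$ maps $(\mathcal Q)$ into $(\mathcal F)$ without increasing $G$, and it strictly decreases $G$ if $q<0<M$.

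(iii) Here $A$ and $B$ are nonnegative on $[0,\infty)$ and vanish at $0$. Also $\sum_+d_i(a)=\sum_+d_i(\hat a)+m\|a-\hat a\|^2$. So a feasible point is optimal exactly when $a=\hat a$ and $A(r)=B(q)=0$. ∎

## 3. Connection to SSLM and SVDD

Set $r=R^2$, $t=\rho^2$ and $(\bar\nu,C,D)=(M/N,\,1/N,\,b/N)$. Minimizing over $\xi$ turns the objective of (1.1) into $G/N$. Hence $(\mathcal F)$ and (1.1) are the same problem.

If $M=0$, then $G$ is nondecreasing in $t$, so we may take $t=0$. This is SVDD, with or without negative examples.

## 4. Existence and Uniqueness

Following Liu et al., we now assume $M<m$ in addition to (2.1). They show by example that a solution need not exist when $M=m$. Put
$$\boxed{W=\min\{N,\ m-M\}>0.}$$
By a *primal problem* we mean any of the following: $(\mathcal F)$; $(\mathcal P)$ when $N+M\le m$; and $(\mathcal Q)$ when $N+M\ge m$. We treat them simultaneously.

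### 4.1 Existence and strong duality

For $\alpha\in\mathbb R^\ell$ with $\sum_iy_i\alpha_i=W$, define
$$c(\alpha)=\frac1W\sum_iy_i\alpha_i\Phi(x_i),\qquad V(\alpha)=\sum_iy_i\alpha_ik_{ii}-W\|c(\alpha)\|^2,\qquad \sigma=\sum\nolimits_-\alpha_i-M.$$
Expanding the squares gives
$$\sum_iy_i\alpha_id_i(a)=V(\alpha)+W\|a-c(\alpha)\|^2\qquad\text{for all }a\in H.\tag{4.1}$$
Let $b_i=1$ for positive examples and $b_i=b$ for negative ones. The dual problem is
$$\text{maximize }V(\alpha)\quad\text{subject to}\quad \sum_iy_i\alpha_i=W,\quad 0\le\alpha_i\le b_i,\quad \sigma\ge0.\tag{$\mathcal D$}$$
If $N+M\ge m$, the equality constraint reads $\sum_+\alpha_i=m+\sigma$. For feasible $\alpha$ we therefore have
$$N+M\ge m\quad\Longrightarrow\quad \sigma=0\ \text{ and }\ \alpha_i=1\text{ for all positive examples}.\tag{4.2}$$
So, with the normalizations of Section 2, $(\mathcal D)$ is the dual that Liu et al. give for $(\mathcal P)$ when $N+M<m$, and their dual for $(\mathcal Q)$ otherwise.

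**Lemma 2.** *Let $\alpha$ be feasible for $(\mathcal D)$. Put $u_i=d_i(a)-r$ if $y_i=1$ and $u_i=r+t-d_i(a)$ if $y_i=-1$. Then*
$$
\begin{aligned}
G(a,r,t)-V(\alpha)={}&W\|a-c(\alpha)\|^2+(N-W)r+\sigma t\\
&+\sum_i\big[(b_i-\alpha_i)(u_i)_++\alpha_i(-u_i)_+\big].
\end{aligned}\tag{4.3}
$$
*Every term on the right is nonnegative on the domain of each primal problem.*

**Proof.** The $i$th bracket equals $b_i(u_i)_+-\alpha_iu_i$. Moreover,
$$G=Nr-Mt+\sum_ib_i(u_i)_+,\qquad \sum_i\alpha_iu_i=\sum_iy_i\alpha_id_i(a)-Wr+(M+\sigma)t.$$
Now (4.1) gives (4.3). A negative $r$ occurs only in $(\mathcal P)$, where $N=W$. A negative $t$ occurs only in $(\mathcal Q)$, where $\sigma=0$ by (4.2). ∎

To describe when these terms vanish, write $d_i=d_i(c(\alpha))$ from now on, and set
$$T_\pm=\{i:y_i=\pm1,\ \alpha_i<b_i\},\qquad S_\pm=\{i:y_i=\pm1,\ \alpha_i>0\},$$
$$r_l=\max_{T_+}d_i,\qquad r_u=\min_{S_+}d_i,\qquad q_l=\max_{S_-}d_i,\qquad q_u=\min_{T_-}d_i,$$
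with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. All the brackets in (4.3) vanish exactly when $u_i\le0$ on $T_\pm$ and $u_i\ge0$ on $S_\pm$. Hence a primal feasible point satisfies $G(a,r,t)=V(\alpha)$ if and only if
$$a=c(\alpha),\qquad r_l\le r\le r_u,\qquad q_l\le r+t\le q_u,\qquad (N-W)r=\sigma t=0.\tag{4.4}$$

**Theorem 3.** *Problem $(\mathcal D)$ and every primal problem have solutions, and their optimal values are equal. For any solution $\alpha$ of $(\mathcal D)$, the solutions of a primal problem are exactly its feasible points that satisfy (4.4).*

**Proof.** The feasible set of $(\mathcal D)$ is compact. It contains the vector equal to $(W+M)/m$ on the positive examples and to $M/n$ on the negative ones, if there are any. So $V$ has a maximizer; let $\alpha$ be any maximizer. By Lemma 2, it suffices to find one point that satisfies (4.4) and is feasible for every primal problem.

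Take distinct indices $i\in T_+\cup S_-$ and $j\in S_+\cup T_-$. Form $\alpha'$ by raising $y_i\alpha_i$ and lowering $y_j\alpha_j$ by a small $\varepsilon>0$. The equality and box constraints are preserved, and $\sigma$ decreases only if $i\in S_-$ and $j\in S_+$. So $\alpha'$ is feasible unless $i\in S_-$, $j\in S_+$ and $\sigma=0$.

Applying (4.1) to $\alpha'$ and to $\alpha$ at $a=c(\alpha)$ gives
$$V(\alpha')-V(\alpha)=\varepsilon(d_i-d_j)-\frac{\varepsilon^2}{W}\|\Phi(x_i)-\Phi(x_j)\|^2.$$
By maximality, $d_i\le d_j$ whenever the transfer is feasible. This inequality is trivial for $i=j$. Therefore
$$r_l\le r_u,\qquad \max\{r_l,q_l\}\le q_u,\qquad\text{and}\qquad q_l\le r_u\ \text{ if }\sigma>0.\tag{4.5}$$

Now take $a=c(\alpha)$ and
$$q=\max\{0,r_l,q_l\},\qquad r=\begin{cases}\max\{0,r_l\}&\text{if }\sigma=0,\\ q&\text{if }\sigma>0,\end{cases}\qquad t=q-r.$$
Then $r,t\ge0$ and $\sigma t=0$. Since $r_u,q_u\ge0$, both interval conditions in (4.4) follow from (4.5). If $N+M<m$, then $N=W$. Otherwise (4.2) gives $\sigma=0$ and $T_+=\emptyset$, so $r=0$. In both cases $(N-W)r=0$, and the point is feasible for every primal problem. ∎

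**Remark 4.** Consider the slack forms of $(\mathcal P)$ and $(\mathcal Q)$, in which $2\xi_i\ge\max\{0,u_i\}$. For the positive examples in $(\mathcal Q)$, read $2\xi_i=u_i$. The calculation in Lemma 2 is unchanged when $(u_i)_+$ and $(-u_i)_+$ are replaced by $2\xi_i$ and $2\xi_i-u_i$. Since the optimal values agree, a primal–dual pair is optimal if and only if it is feasible and
$$a=c(\alpha),\qquad \sigma t=0,\qquad (b_i-\alpha_i)\xi_i=\alpha_i(2\xi_i-u_i)=0\quad\text{for all }i.$$
These are the two KKT systems of Liu et al.

**Remark 5.** The nonconvex problem (1.1) itself has no Lagrangian duality gap in this parameter range. Scale its objective by $N$, and use the multipliers $\alpha_i$ for the quadratic constraints and $b_i-\alpha_i$ for $\xi_i\ge0$. The Lagrangian is
$$V(\alpha)+W\|a-c(\alpha)\|^2+(N-W)R^2+\sigma\rho^2 .$$
Its minimum is $V(\alpha)$, which is the primal value when $\alpha$ solves $(\mathcal D)$. The gaps reported by Liu et al. (2026, Section 5.1) concern the dual of Wu and Ye, which imposes $\sigma=0$ in place of $\sigma\ge0$.

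### 4.2 Uniqueness of the center

For the rest of the paper, $\alpha$ is any solution of $(\mathcal D)$.

**Corollary 6.** *Every primal problem has the unique optimal center $c(\alpha)$. Restricting the center to the form $a=\sum_i\beta_i\Phi(x_i)$ changes neither the optimal value nor the set of optimal $(a,r,t)$.*

**Proof.** By Theorem 3, solutions exist and all have $a=c(\alpha)$, which is of this form. ∎

No case of $(\mathcal P)$ or $(\mathcal Q)$ with $M<m$ is lost here. Problem $(\mathcal Q)$ does not involve $N$. Problem $(\mathcal P)$ has no solution when $N+M>m$, as one sees by letting $r\to-\infty$ in (2.4) with $q$ fixed.

### 4.3 Uniqueness of the radius and margin

Call an index $i$ *free* if $0<\alpha_i<b_i$.

**Corollary 7.**

(i) *If $N+M<m$, the optimal pairs $(r,t)$ of $(\mathcal P)$ and of $(\mathcal F)$ form the set*
$$\Gamma=\{(r,t):\ r_l\le r\le r_u,\ \ q_l\le r+t\le q_u,\ \ t\ge0,\ \ \sigma t=0\}.$$
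*If a positive index $i$ and a negative index $j$ are free, then $\Gamma=\{(d_i,\,d_j-d_i)\}$. If $\sigma>0$, then*
$$\Gamma=\big[\max\{r_l,q_l\},\ \min\{r_u,q_u\}\big]\times\{0\},$$
*and this is the single point $(d_i,0)$ as soon as one index $i$ of either class is free.*

(ii) *If $N+M\ge m$, the solutions of $(\mathcal Q)$ are the points $(c(\alpha),0,t)$ with $q_l\le t\le q_u$. If a negative index $j$ is free, the only optimal margin is $t=d_j$.*

**Proof.** The descriptions of the sets restate (4.4), and the sets are nonempty by Theorem 3. A free positive index $i$ lies in $T_+\cap S_+$, so $d_i\le r_l\le r\le r_u\le d_i$. In the same way, a free negative index $j$ forces $r+t=d_j$. Finally, $\sigma>0$ forces $t=0$. ∎

Proposition 13 of Liu et al. also has a clause for dual multipliers whose sum exceeds $M$. The multipliers of that dual belong to the negative examples and sum to exactly $M$, so the clause never applies.

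## 5. Conclusion

The convex reduction of SSLM follows from the rearrangement (2.4), including the linear programming case. Existence, strong duality, the optimality conditions, the kernel form and the uniqueness statements all follow from the identity (4.3) and one transfer of weight. This second argument works directly with the nonconvex objective, in any real Hilbert space, and covers the regular and degenerate parameter ranges together.

## References

D. P. Bertsekas. *Nonlinear Programming*. Athena Scientific, second edition, 1999.

W.-C. Chang, C.-P. Lee, and C.-J. Lin. A revisit to support vector data description. Technical report, National Taiwan University, 2013.

M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.

N. Görnitz, M. Kloft, K. Rieck, and U. Brefeld. Toward supervised anomaly detection. *Journal of Artificial Intelligence Research*, 46:235–262, 2013.

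S. S. Keerthi, S. K. Shevade, C. Bhattacharyya, and K. R. K. Murthy. Improvements to Platt's SMO algorithm for SVM classifier design. *Neural Computation*, 13(3):637–649, 2001.

T. Lim and R. J. McCann. Geometrical bounds for the variance and recentered moments. arXiv:2001.11851, 2020.

H. Liu, H. Wang, H. Chu, and Y. Wu. Towards convexity in anomaly detection: A new formulation of SSLM with unique optimal solutions. *Journal of Machine Learning Research*, 27(89):1–36, 2026. arXiv:2410.23774.

J. C. Platt. Sequential minimal optimization: A fast algorithm for training support vector machines. Technical Report MSR-TR-98-14, Microsoft Research, 1998.

D. M. J. Tax and R. P. W. Duin. Support vector data description. *Machine Learning*, 54:45–66, 2004.

X. Wang, F.-L. Chung, and S. Wang. Theoretical analysis for solution of support vector data description. *Neural Networks*, 24(4):360–369, 2011.

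M. Wu and J. Ye. A small sphere and large margin approach for novelty detection using training data with outliers. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 31(11):2088–2092, 2009.

E. A. Yildirim. Two algorithms for the minimum enclosing ball problem. *SIAM Journal on Optimization*, 19(3):1368–1391, 2008.
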